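# Controllability Analysis of Laplacian Networks Beyond Cographs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum number of control nodes for Laplacian dynamics on a connected, undirected, unweighted graph, where each input acts on one node. This number is known for threshold graphs and cographs. We first derive a necessary and sufficient controllability condition along the modular decomposition of an arbitrary graph. The condition gives a closed formula for all $P_4$-sparse graphs. It also gives an exact algorithm with running time $2^{O(q^2)}n^{O(1)}$, where $q$ is a parameter of the decomposition that is zero on $P_4$-sparse graphs, and hence on cographs. For graphs of bounded modular width, we obtain a polynomial-time approximation scheme. Finally, we prove that the exact problem is NP-hard on graphs of modular width at most ten.

## I. Introduction

Consensus protocols coordinate vehicle formations, sensor arrays, and many other networks. Steering such a network requires external signals at some of its nodes, and it is natural to ask how few nodes suffice. For general linear systems of order $n$, Olshevsky [1] showed that this number can be approximated within a factor $O(\log n)$, and that a better order of approximation is NP-hard. Sharper answers must therefore use the structure of the network.

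Work on Laplacian dynamics has followed two directions. The first allows any topology and relates controllability to symmetries [2] or to partitions of the nodes [3]. It produces obstructions and bounds, which in general do not determine a minimum set of control nodes.

The second direction treats graphs with accessible eigenvectors, such as paths and cycles [4], or joins and products under a single input [5]. Aguilar and Gharesifard [6] studied threshold graphs with one input. Mousavi, Haeri, and Mesbahi [7, Theorem 4] proved that a connected threshold graph with $n$ nodes and $s$ distinct degrees needs exactly $n-s$ control nodes; see also Hsu [8]. In [9], Mousavi, Haeri, and Mesbahi extended the formula to connected cographs, where it becomes $n-p$, with $p$ the number of twin classes. That theorem is the closest earlier result to ours. Its proof uses the fact that an eigenvalue created by a join or union in the cotree differs from all eigenvalues created below it. For more general substitutions this fails, and eigenvectors from different levels can cancel on the control nodes.

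The present paper describes these cancellations exactly (Theorem 1). For connected graphs with at least two nodes, the consequences are as follows.

1. A $P_4$-sparse graph needs exactly $n-p+\sum_X(k_X-1)$ control nodes, where $X$ runs over the spiders in its decomposition and $k_X$ is the number of legs (Theorem 2). This contains the formulas of [7]–[9].
2. For every graph, a minimum set of control nodes can be found in time $2^{O(q^2)}n^{O(1)}$, where $q$ is the *excess* defined in §II (Theorem 3). Cographs and all other $P_4$-sparse graphs have $q=0$.
3. For fixed modular width and fixed $\varepsilon>0$, the minimum can be approximated within a factor $1+\varepsilon$ in polynomial time (Theorem 4).
4. Finding the exact minimum is NP-hard for modular width at most ten (Theorem 5). Thus, unless P = NP, modular width cannot replace the excess in the second result.

§II collects the notation and states the problem. The general condition and the exact results are proved in §III. Networks of bounded modular width are treated in §IV, and §V contains concluding remarks.

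## II. Notation and Preliminaries

*Notation:* The all-ones vector is $\mathbf 1$, and $e_i$ is the $i$th standard basis vector.

*Graph:* Graphs are simple, undirected, and unweighted. A graph $G=(V,E)$ has $|G|$ nodes and Laplacian matrix $L(G)$. Disjoint union and join are written $G_1+G_2$ and $G_1*G_2$. Two nodes are *twins* if every other node is adjacent to both or to neither. This is an equivalence relation, and its classes are the *twin classes*.

*Eigenpairs:* Eigenvalues and eigenvectors of $G$ are those of $L(G)$. An eigenvector orthogonal to $\mathbf 1$ is *nontrivial*, and so is its eigenvalue. We use the following standard facts [10]. A graph and its complement have the same nontrivial eigenvectors. All eigenvalues lie in $[0,|G|]$. The value $0$ is a nontrivial eigenvalue exactly when $G$ is disconnected, and $|G|$ is one exactly when the complement is disconnected.

### A. Modular Decomposition and Spiders

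Let $H$ be a graph on $\{1,\dots,k\}$. The *substitution* $H[G_1,\dots,G_k]$ is obtained from $G_1+\dots+G_k$ by adding all edges between $G_i$ and $G_j$ whenever $i\sim j$ in $H$. A *module* is a set of nodes that all have the same neighbors outside the set.

The modular decomposition of $G$ is a rooted tree of modules, computable in linear time [11]. We call these modules *blocks* and identify them with the subgraphs they induce. The root is $V$ and the leaves are the single nodes. Every other block, including the root when $|G|\ge2$, is a substitution of its children into a graph $H$, and is of one of three types:

- a *union block*, whose children are its components;
- a *join block*, whose children are the components of its complement;
- a *prime block*, whose children are its maximal proper modules. In this case both $H$ and its complement are connected.

Two distinct nodes are twins exactly when they are children of the same union or join block. Cographs are the graphs without prime blocks.

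The *modular width* is the least $w\ge2$ such that every prime block has at most $w$ children. Equivalently, it is the least $w\ge 2$ such that $G$ can be built from single nodes by substitutions into graphs with at most $w$ nodes [12].

A *spider* consists of an independent set $\{a_1,\dots,a_k\}$, a clique $\{b_1,\dots,b_k\}$, where $k\ge2$, and a possibly empty *head*. The head induces an arbitrary graph, and its nodes are adjacent to every $b_i$ and to no $a_i$. In a *thin* spider, $a_i\sim b_j$ exactly when $i=j$. In a *thick* spider, $a_i\sim b_j$ exactly when $i\ne j$. The pairs $\{a_i,b_i\}$ are the *legs*. Complementation exchanges thin and thick spiders and preserves the legs. A block that is a spider is prime, and its children are the $2k$ leg nodes and the head, if nonempty.

A graph is *$P_4$-sparse* if any five nodes contain at most one induced four-node path. This holds exactly when all prime blocks are spiders [13].

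Call a prime block *irregular* if it is not a spider. We define the *excess* of $G$ as
$$q(G)=\max\{|X|-|Y| : X \text{ irregular},\ Y \text{ a largest child of } X\},$$
with $q(G)=0$ if there is no irregular block. Bounded excess does not restrict the number, size, or nesting depth of the irregular blocks.

For example, let $t\ge4$, and suppose that every set of at most $t$ nodes contains at most $t-4$ induced four-node paths. By the structure theorem for these $(t,t-4)$-graphs [14], each prime block is a spider, or consists of a possibly empty proper module and at most $t$ further nodes. Hence $q(G)\le t$.

### B. Problem Formulation

For a set $S\subseteq V$ of control nodes, consider
$$\dot x=-L(G)x+Bu, \tag{1}$$
where the columns of $B$ are the vectors $e_v$, $v\in S$.

**Proposition 1** (Popov–Belevitch–Hautus test [15]): *System (1) is controllable if and only if no eigenvector of $G$ vanishes on $S$.*

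Since blocks may be disconnected, we need a variant of this condition. Call $S$ *admissible* if no nontrivial eigenvector vanishes on $S$. The empty set is admissible only in $K_1$. Thus, for a connected graph with at least two nodes, $S$ is admissible exactly when (1) is controllable.

Admissibility is the controllability of $(L(G),[B,\mathbf 1])$, so the Kalman rank test decides it in polynomial time. We say that $S$ is admissible *in* a block $X$ if $S\cap X$ is admissible for the graph $X$. Our aim is to find the minimum size $c(G)$ of an admissible set.

## III. Controllability of Networks Through Modular Decomposition

### A. Eigenspace of a Substitution

Let $G=H[G_1,\dots,G_k]$, $n_i=|G_i|$, and $N_i=\sum_{j\sim i}n_j$. Define the quotient matrix $Q$ and the spaces $E(\lambda)$ by
$$(Qy)_i=\sum_{j\sim i}n_j(y_i-y_j),\qquad E(\lambda)=\Big\{y: Qy=\lambda y,\ \sum_i n_iy_i=0\Big\}.$$
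The matrix $Q$ is self-adjoint for the inner product with weights $n_i$, so the dimensions of these spaces sum to $k-1$. We call $\lambda$ a *quotient eigenvalue* if $E(\lambda)\neq\{0\}$.

Every vector $\nu$ on $G$ can be written uniquely as
$$\nu|_{G_i}=y_i\mathbf 1+z_i,\qquad z_i\perp\mathbf 1. \tag{2}$$
The next lemma is known; see [10] for joins and unions and [16] for substitutions.

**Lemma 1:** *We have $\nu\perp\mathbf 1$ and $L(G)\nu=\lambda\nu$ if and only if $y\in E(\lambda)$ and $L(G_i)z_i=(\lambda-N_i)z_i$ for all $i$.*

*Proof:* The restriction of $L(G)\nu$ to $G_i$ is $(Qy)_i\mathbf 1+(L(G_i)+N_iI)z_i$, and the second term is orthogonal to $\mathbf 1$. Also, $\mathbf 1^T\nu=\sum_i n_iy_i$. ∎

The two terms in (2) may cancel on the control nodes. To record when this is possible, define
$$Z(G,S)=\{\lambda\in\mathbb R:\ L(G)z=\lambda z \text{ for some } z\perp\mathbf 1 \text{ with } z|_S=\mathbf 1\}.$$
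We say that $S$, or the graph equipped with $S$, *masks* these values, and we call $z$ a *witness*. The zero vector is allowed, so $Z(G,\emptyset)=\mathbb R$. A nonempty set masks only nontrivial eigenvalues. In particular, a controlled single node masks nothing. Adding nodes to $S$ preserves admissibility and cannot enlarge $Z(G,S)$.

### B. Controllability Analysis of a Substitution

Let $S_i$ be the part of $S$ in $G_i$. The parts *pinned* at $\lambda$ are those in
$$D(\lambda)=\{i:\lambda-N_i\notin Z(G_i,S_i)\}.$$

**Theorem 1:** *Let $G=H[G_1,\dots,G_k]$, where all the graphs are arbitrary.*

*(a) The set $S$ is admissible if and only if each $S_i$ is admissible in $G_i$ and, for every $\lambda$, no nonzero $y\in E(\lambda)$ vanishes on $D(\lambda)$.*

*(b) The set $S$ masks $\lambda$ if and only if some $y\in E(\lambda)$ equals $1$ on $D(\lambda)$. If $\lambda$ is not a quotient eigenvalue, this means that $D(\lambda)=\emptyset$.*

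*Proof:* Fix $\kappa\in\{0,1\}$ and $y\in E(\lambda)$. We claim that $y$ extends through (2) to a solution of $L(G)\nu=\lambda\nu$ with $\nu=\kappa$ on $S$ exactly when $y=\kappa$ on $D(\lambda)$.

If an extension exists and $y_i\ne\kappa$, then $z_i/(\kappa-y_i)$ is a witness for $\lambda-N_i$, so $i\notin D(\lambda)$. Conversely, take $z_i=0$ for $i\in D(\lambda)$, and otherwise take $\kappa-y_i$ times a witness. This proves the claim.

Lemma 1 and the case $\kappa=1$ give (b). The case $\kappa=0$ describes when a nontrivial eigenvector with $y\ne0$ vanishes on $S$. By Lemma 1, one with $y=0$ vanishes on $S$ exactly when some $S_i$ is not admissible. This gives (a). ∎

**Corollary 1:** *An admissible set $S$ is admissible in every block $C$. It remains admissible if $S\cap C$ is replaced by an admissible set of $C$ that masks no additional value.*

*Proof:* The first statement follows from (a). After the replacement, the pinned sets at the parent of $C$ can only grow. By Theorem 1, the new set is admissible in the parent and masks no additional value there. Repeat this argument up to the root. ∎

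As an example, join two triangles by an edge. The result is $P_4[K_2,K_1,K_1,K_2]$, and $(1,-2,-2,1)^T\in E(3)$. One control node in each $K_2$ breaks every symmetry. However, each $K_2$ masks $2=3-1$, so $D(3)=\emptyset$ and the network is uncontrollable.

### C. Controllability Analysis of $P_4$-Sparse Graphs

At unions, joins, and spiders, condition (a) becomes combinatorial. The spectra of spiders were computed in [17]; we derive directly the facts needed here.

**Lemma 2:** *Let $S$ be admissible in every child of a block $X$.*

*(i) If $X$ is a union or join block, then $S$ is admissible in $X$ if and only if at most one single-node child is outside $S$.*

*(ii) If $X$ is a spider, then $S$ is admissible in $X$ if and only if at most one leg is disjoint from $S$.*

*Proof:* (i) The only quotient eigenvalue is $\lambda=0$ for a union and $\lambda=|X|$ for a join. In both cases, $E(\lambda)$ is the hyperplane $\sum_i n_iy_i=0$.

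A child of a union block is connected, and a child of a join block has a connected complement. Hence $\lambda-N_i$, which equals $0$ or $n_i$ respectively, is not a nontrivial eigenvalue of that child. Each child with at least two nodes contains a control node. So $D(\lambda)$ consists of all children except the uncontrolled single nodes. A nonzero vector of the hyperplane vanishes on $D(\lambda)$ exactly when there are at least two such nodes.

(ii) By complementation, assume that $X$ is thin. Let $h$ be the size of the head, and let $y_0$ be its coordinate, with $y_0=0$ if $h=0$. On the legs, $Qy=\lambda y$ reads
$$y_{b_i}=(1-\lambda)y_{a_i},\qquad (k+h+1-\lambda)y_{b_i}-y_{a_i}=\sigma, \tag{3}$$
where $\sigma=\sum_j y_{b_j}+hy_0$.

Suppose that $S$ misses at most one leg, and let $y\in E(\lambda)$ vanish on $D(\lambda)$. In particular, $y$ vanishes on the controlled leg nodes.

If $\lambda=1$, then all $y_{b_i}=0$. For a nonempty head, its equation gives $ky_0=y_0$, so $y_0=0$. Hence $\sigma=0$ and $y=0$.

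If $\lambda\ne1$, then $y$ vanishes at both ends of each leg met by $S$. There is at least one such leg, so $\sigma=0$. The zero-sum condition now gives $\sum_i y_{a_i}=0$. Thus $y$ also vanishes on the remaining leg, and then $y_0=0$. Theorem 1 shows that $S$ is admissible in $X$.

Conversely, suppose that two legs are missed. The vectors on $X$ that change sign when these legs are exchanged form a nonzero $L(X)$-invariant space. This space contains a nontrivial eigenvector, which vanishes on $S\cap X$. ∎

*Procedure 1:* From each twin class, select all nodes but one. In each spider block, leave out one leg and select one node from every other leg.

**Theorem 2:** *Let $G$ be a connected $P_4$-sparse graph with $n\ge2$ nodes and $p$ twin classes. System (1) is controllable if and only if $S$ omits at most one node of each twin class and misses at most one leg of each spider block. Consequently,*
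$$c(G)=n-p+\sum_{X}(k_X-1),$$
*where $X$ runs over the spider blocks and $k_X$ is the number of legs of $X$. The minimum sets are exactly those given by Procedure 1.*

*Proof:* Apply Corollary 1 and Lemma 2 from the leaves to the root. The conditions at union and join blocks are the stated conditions on twin classes. Each node is a child of only one block, so the conditions concern disjoint sets of nodes and their minimum costs add. ∎

A cograph has no spider blocks, which gives the formula $n-p$ of [9]. In a threshold graph, the twin classes are the degree classes, which gives $n-s$. The added term can dominate: a spider without a head has $n-p=0$ but $c(G)=n/2-1$.

It is known that a nonidentity automorphism fixing every control node prevents controllability [2]. Theorem 2 gives the converse for connected $P_4$-sparse graphs. If its condition fails, one can exchange two uncontrolled twins or two missed legs.

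### D. Control Node Selection for Graphs of Bounded Excess

At an irregular block, the masked values matter. We show that only a few of them have to be remembered.

**Lemma 3:** *Let $Y$ be a child of a block $X$, and let $d=|X|-|Y|$. Every quotient eigenvalue of $X$ lies in $[0,d]\cup[|X|-d,|X|]$.*

*Proof:* By Lemma 1, it suffices to consider $L(X)$ on the vectors that are constant on $Y$. Let $A$ be the set of neighbors of $Y$ in $X\setminus Y$. Split the edges of $X$ into those inside $Y$, those between $Y$ and $A$, and those inside $X\setminus Y$.

The three corresponding Laplacians preserve this space. On it, the first is zero, the second has eigenvalues among $0$, $|Y|$, and $|Y|+|A|$, and the third has eigenvalues in $[0,d]$. By Weyl's inequalities, each eigenvalue of their sum is at most $d$ or at least $|Y|=|X|-d$. ∎

Let $N(X)$ be the number of nodes outside a block $X$ that are adjacent to it. For a child $X_i$ of $X$, we have $N(X_i)=N(X)+N_i$. To compare different blocks, put
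$$I(X)=[N(X),N(X)+|X|],\qquad Z^*(X,S)=N(X)+Z(X,S\cap X),$$
and let $\Sigma^*(X)$ be the set of quotient eigenvalues of $X$, each increased by $N(X)$. The *relevant values* of a block $W$ are
$$\mathcal R(W)=I(W)\cap\bigcup\{\Sigma^*(X): X\supsetneq W,\ X\text{ irregular}\}.$$

**Lemma 4:** *Every block $W$ satisfies $|\mathcal R(W)|\le q^2$, where $q=q(G)$.*

*Proof:* Pass from a block $X$ to a child $Y$. The left end of the interval rises by the number of neighbors of $Y$ in $X\setminus Y$. The right end falls by the number of non-neighbors there. If $X$ is prime, both numbers are positive.

Hence, if $X$ is the $j$th irregular block above $W$, then
$$I(W)\subseteq[N(X)+j,\ N(X)+|X|-j].$$
For $j>q$, Lemma 3 shows that this interval misses $\Sigma^*(X)$. So at most $q$ blocks contribute. Each has at most $q+1$ children, and therefore at most $q$ quotient eigenvalues. ∎

**Theorem 3:** *For a connected graph with $n\ge2$ nodes and excess $q$, a minimum set of control nodes rendering (1) controllable can be computed in time $2^{O(q^2)}n^{O(1)}$.*

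*Proof:* For an admissible set $S$ of a block $X$ with $|X|\ge2$, define its *state* to be $Z^*(X,S)\cap\mathcal R(X)$. The state of a single node records whether it is controlled. Working upward, we store for each block and each attainable state a smallest admissible set with that state. By Lemma 4, a block with at least two nodes has at most $2^{q^2}$ states. The root has no relevant values, and its stored set is the answer.

Suppose that $S$ is admissible in all children of $X$. We claim that their states determine whether $S$ is admissible in $X$ and, if so, its state. A child $Y$ with $|Y|\ge2$ satisfies
$$Z^*(Y,S)\subseteq I(Y),\qquad \mathcal R(X)\cap I(Y)\subseteq\mathcal R(Y).$$
Thus the states of the children determine $D(\lambda-N(X))$ for every $\lambda\in\mathcal R(X)$. Theorem 1(b) then determines the state of $X$. If $X$ is irregular, we also have $\Sigma^*(X)\cap I(Y)\subseteq\mathcal R(Y)$, so Theorem 1(a) determines admissibility. For the other blocks, Lemma 2 does so. This proves the claim.

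We may therefore use the stored sets in the children. The candidates at $X$ are generated as follows.

- *Irregular block.* Combine each stored set of a largest child $Y$ with each of the at most $2^q$ subsets of $X\setminus Y$.
- *Spider.* A leg can meet $S$ in four ways, and permuting the legs is an automorphism. So there are $O(n^3)$ choices on the legs up to symmetry. Combine each with each stored set of the head, if there is a head.
- *Union or join block.* Up to symmetry, there are at most two choices on the single-node children: control all of them, or all but one. By the proof of Lemma 2, this choice determines the pinned set at the only quotient eigenvalue. By Theorem 1(b), the larger children then affect the state of $X$ only through the common intersection of their states with $\mathcal R(X)$. Process them one at a time, keeping a smallest partial set for each value of this intersection.

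Each case takes $2^{O(q^2)}n^{O(1)}$ steps. We test each candidate for admissibility and compute its state.

These computations can be done exactly in polynomial time. By Lemma 1, all relevant values are roots of the characteristic polynomial of $L(G)$. We factor this polynomial [18] and isolate its roots. Testing whether $\lambda$ is masked amounts to solving a linear system over $\mathbb Q(\lambda)$, a field of degree at most $n$. This is a rational linear system of polynomial size. ∎

In particular, the problem is solvable in polynomial time on $(t,t-4)$-graphs for every fixed $t$, with an exponent independent of $t$.

## IV. Controllability of Networks with Bounded Modular Width

Bounded modular width allows a prime block to have several large children, so Lemma 4 no longer gives a constant bound.

### A. Selection of a Nearly Minimum Set

Let $G$ have modular width at most $w$. Subdivide the union and join blocks into binary ones. The new blocks are still modules, so Theorem 1 and Corollary 1 apply to them. Every block other than a single node now has between $2$ and $w$ children.

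We cut this tree into pieces that can be solved exactly, a familiar approach to approximation schemes (see, e.g., [19]). The main task is to isolate a piece with few additional control nodes. Given $\varepsilon>0$, fix a positive integer $\tau$ such that
$$w\,(2+\log_2(w\tau))\le\varepsilon\tau. \tag{4}$$

*Procedure 2:* Start with $S_0=\emptyset$ and with no block *closed*. Visit the blocks with at least two nodes, children before parents. At a block $X$, let $X^\circ$ be the set of its nodes that currently lie in no closed block.

1. By exhaustive search in order of size, find a smallest $T_X\subseteq X^\circ$ such that $T_X\cup S_0$ is admissible in $X$.
2. If $X=V$, return $T_X\cup S_0$.
3. Otherwise, if $|T_X|\ge\tau$, add $T_X$ to $S_0$. Add further nodes of $X$, as specified in the proof, until $X$ masks no value. Then declare $X$ closed.

**Theorem 4:** *For a connected graph with $n\ge2$ nodes and modular width at most $w$, Procedure 2 returns at most $(1+\varepsilon)c(G)$ control nodes rendering (1) controllable. Its running time is $n^{O(w\tau)}$, which is polynomial for fixed $w$ and $\varepsilon$.*

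*Proof:* The set $S_0$ lies in the closed blocks. In each of them, it is admissible and masks nothing. Apply Corollary 1 to the maximal closed blocks inside the current block $X$. This gives
$$S\text{ admissible in }X\ \Longrightarrow\ (S\cap X^\circ)\cup S_0\text{ admissible in }X. \tag{5}$$
Hence $T_X$ exists, and $|T_X|\le|S^*\cap X^\circ|$ for a minimum admissible set $S^*$ of $G$.

The sets $X^\circ$ belonging to the root and to the blocks that become closed are pairwise disjoint. So the corresponding sets $T_X$ have total size at most $c(G)$. In particular, the number $r$ of closed blocks satisfies $r\tau\le c(G)$.

Next we bound the search. Each child $Y$ of $X$ is a single node, is closed, or has $|T_Y|<\tau$. The union of $S_0$ with these last sets $T_Y$ is admissible in every child. Consider the nontrivial eigenvectors of $X$ that vanish on this union. For each eigenvalue, such an eigenvector is determined by its vector $y$ in (2), because the children are admissible. Together they therefore span a space of dimension at most $w-1$, and at most $w-1$ further nodes make the set admissible in $X$. By (5),
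$$|T_X|\le w(\tau-1)+w-1<w\tau.$$

It remains to specify step 3 and bound its cost. Let $m_X$ be the number of maximal closed blocks properly inside $X$. Choose a block $Y\subseteq X$ that has a single-node or closed child, at the least possible depth $d$ below $X$.

There are at least $2^d$ blocks at depth $d$, and none is a single node or lies in a closed block. By admissibility, each contains a node of $T_X$ or a maximal closed block. Thus $2^d\le w\tau+m_X$, which gives $d\le\log_2(w\tau)+m_X$.

If the chosen child of $Y$ is a single node, add it to $S_0$. In either case, that child now masks nothing. By Theorem 1(b), $Z^*(X,S_0)$ is contained in the union of the sets $\Sigma^*$ along the path from $Y$ to $X$. So $X$ masks at most $(d+1)(w-1)$ values.

Each masked value has a unique witness, by admissibility. This witness has sum zero, so it differs from $1$ at some node. Adding that node removes the value. The witnesses are computed as in Theorem 3.

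Step 3 therefore adds at most $w(d+1)$ nodes besides $T_X$. Each closed block is counted in $m_X$ for at most one closed $X$, so $\sum m_X\le r$. By (4), the total number of additional nodes is at most
$$rw\,(2+\log_2(w\tau))\le\varepsilon r\tau\le\varepsilon\,c(G).\qquad ∎$$

### B. Hardness of Exact Selection

**Theorem 5:** *Given a connected graph $G$ of modular width at most $10$ and an integer $\kappa$, it is NP-complete to decide whether (1) can be made controllable with at most $\kappa$ control nodes.*

The proof encodes a Boolean formula in masked values. We begin with three consequences of Theorem 1.

- If $X_1,\dots,X_k$ are connected and have at least two nodes each, a set is admissible in their union exactly when it is admissible in each. The union then masks exactly the values masked by all of them.
- If $X$ is connected and $|X|\ge2$, a subset of $X$ is admissible in $X+K_1$ exactly when it is admissible in $X$. Its masked set $Z$ becomes $Z\cup\{0\}$.
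- If $Y$ is disconnected, a subset of $Y$ is admissible in $Y*K_1$ exactly when it is admissible in $Y$. Its masked set $Z$ becomes $(Z+1)\cup\{|Y|+1\}$.

Indeed, in each case there is one quotient eigenvalue, and the parts pinned at it are exactly those containing control nodes.

For connected $X$ with $|X|\ge 2$, call $(X+K_1)*K_1$ the *shift* of $X$. Shifting does not change whether a subset of $X$ is admissible. For an admissible set, it transforms the masked values by
$$Z\mapsto(Z+1)\cup\{1,|X|+2\}. \tag{6}$$

Let $A_2=K_2$ and $A_3=P_3$, and let $A_{a+2}$ be the shift of $A_a$. These are the connected antiregular graphs studied in [6]. By inspection of $A_2$ and $A_3$ and by (6), either node of the twin pair of $A_a$ forms an admissible set, which masks
$$\{1,\dots,a\}\setminus\{\lceil a/2\rceil\}. \tag{7}$$

Fix $R\ge6$ and the index set $J=\{1,\dots,R\}$. A *gadget* is a connected graph $X$ with:

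- an integer *offset* $o\ge0$ such that $o+R\le|X|$;
- a nonempty family of disjoint *cells*, each a set of nodes containing the support of a nontrivial eigenvector.

A *selection* consists of one node from each cell. The *outcome* of an admissible selection $S$ is
$$K=\{j\in J: o+j\notin Z(X,S)\}.$$
The *scale* $\Phi(X)$ is the least positive integer with $o\le\Phi(X)$ and $|X|\le2\Phi(X)^2$.

The cell of $A_a$ is its twin pair. A composite graph inherits the cells of its parts, which is valid by Lemma 1. By (6), shifting a gadget and raising its offset by one preserves its outcomes.

**Lemma 5** (merge): *From gadgets $X_1$ and $X_2$, one can construct a gadget whose outcomes are the sets $K_1\cup K_2$, where $K_i$ is an outcome of $X_i$. Its scale is at most $\Phi(X_1)+\Phi(X_2)$.*

*Proof:* Write $\Phi_i=\Phi(X_i)$. Shift the gadget with the smaller offset until both have offset $o$. Take $(X_1+X_2)*K_1$ with offset $o+1$. The outcomes follow from the three facts above. The offset is at most $\Phi_1+\Phi_2$, and the size is at most $2\Phi_1^2+2\Phi_2^2+2\max(\Phi_1,\Phi_2)+1\le2(\Phi_1+\Phi_2)^2$. ∎

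The next construction places a quotient eigenvalue at a prescribed index and leaves the other indices unaffected.

**Lemma 6** (test): *From a gadget $X$ and $j\in J$, one can construct a gadget whose outcomes are the sets $K\setminus\{j\}$, where $K$ is an outcome of $X$ containing $j$. Its scale is at most $\Phi(X)+100R+30$.*

*Proof:* Let $\mu$ be the least integer with $\mu\ge\Phi(X)+100R$ and $\mu\equiv8\pmod{30}$. Define the integers
$$(s_1,t_1)=\Big(\frac\mu2,\frac{5\mu-4}6\Big),\quad (s_2,t_2)=\Big(\frac\mu2,\frac{7\mu-6}{10}\Big),\quad (s_3,t_3)=\big(1,\,2(\mu-1)^2\big).$$
Shift $X$ to a gadget $X'$ with offset $\mu-j-1$. Put $M=X'+A_{\mu+R}+A_b$, where $b$ is chosen so that $|M|=t_3$. Since $|X'|\le2(\mu-100)^2+2\mu$, we have $b\ge3\mu$.

Let $H$ be the eight-node tree with center $g$, a leaf $\ell$ adjacent to $g$, and three paths $g,u_i,v_i$. Substitute:

- $K_1$ for $g$, $\ell$, and $u_3$;
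- $A_{s_i}$ for $u_i$ and $A_{t_i}$ for $v_i$, where $i=1,2$;
- $M$ for $v_3$.

Give the result the offset $\mu-j$. Its size is $t_3+t_1+t_2+\mu+3\le2\mu^2$, so its scale is at most $\mu$. We establish three properties of its quotient matrix $Q$.

*1) The number $\mu$ is a quotient eigenvalue.* Deleting the row and column of $g$ leaves the diagonal blocks
$$[\,1\,]\quad\text{and}\quad\begin{bmatrix}t_i+1&-t_i\\-s_i&s_i\end{bmatrix},\quad i=1,2,3. \tag{8}$$
The last three have characteristic polynomials $f_i(\lambda)=\lambda^2-(s_i+t_i+1)\lambda+s_i$. Substitution gives
$$f_1(\mu)=-\frac{\mu(2\mu-1)}6,\quad f_2(\mu)=-\frac{\mu(2\mu-1)}{10},\quad f_3(\mu)=-(\mu-1)^2(2\mu-1).$$
Set
$$y_g=1,\quad y_\ell=\frac1{1-\mu},\quad y_{u_i}=\frac{s_i-\mu}{f_i(\mu)},\quad y_{v_i}=\frac{s_i}{f_i(\mu)}.$$
Then $Qy=\mu y$ holds in every row other than $g$. Since $Q_{gg}=\mu+2$, that row requires $y_\ell+\sum_i s_iy_{u_i}=2$. This is the identity
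$$-\frac1{\mu-1}+\frac{3\mu}{2(2\mu-1)}+\frac{5\mu}{2(2\mu-1)}+\frac1{(\mu-1)(2\mu-1)}=2.$$
As $\mu\ne0$, the weighted sum of $y$ is zero, so $y\in E(\mu)$.

*2) No other eigenvalue of $Q$ lies in $(1,1.1\mu]$.* We have $f_i(0)>0>f_i(1)$. So $f_i$ has one root in $(0,1)$, and its other root exceeds $s_i+t_i>1.1\mu$. The blocks (8) thus have four eigenvalues at most $1$ and three above $1.1\mu$. Since $Q$ is diagonally similar to a symmetric matrix, Cauchy interlacing leaves at most one of its eight eigenvalues in $(1,1.1\mu]$.

*3) Every eigenvector of $Q$ is nonzero at $v_3$.* Suppose that $Qy=\lambda y$ and $y_{v_3}=0$. The equations at $v_3$ and $u_3$ give $y_{u_3}=y_g=0$. The polynomials $\lambda-1$, $f_1$, and $f_2$ have pairwise no common root, because $f_i(0)f_i(1)\ne0$ and $f_1-f_2=(t_2-t_1)\lambda$. Hence $y$ is supported on at most one branch of $H-g$. The equation at $g$ makes $y$ vanish at the first node of that branch. The equation at that node then gives $y=0$.

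Now take a selection. It is admissible in all eight parts exactly when its restriction to $X$ is admissible. Assume this, and let $K$ be the outcome on $X$.

The graph $M$ masks only values in $[1,\mu+R]$. By property 2, $v_3$ is therefore pinned at every quotient eigenvalue other than $\mu$. By property 3, none of these eigenvalues violates Theorem 1(a).

Consider $\lambda=\mu-j+j'$ with $j'\in J$, so that $|\lambda-\mu|<R\le\mu/100$. By (7), for $i=1,2$:

- $u_i$ is unpinned at all integers in $[t_i+2,\,t_i+s_i+1]$ except $t_i+1+\lceil s_i/2\rceil$;
- $v_i$ is unpinned at all integers in $[s_i+1,\,s_i+t_i]$ except $s_i+\lceil t_i/2\rceil$.

These intervals contain $[0.9\mu,1.1\mu]$. The four exceptions lie within $2$ of $13\mu/12$, $19\mu/20$, $11\mu/12$, and $17\mu/20$. Since $\mu>600$, none equals $\lambda$.

The three uncontrolled single nodes are never pinned. Moreover, $A_{\mu+R}$ and $A_b$ both mask $\lambda-1$. It follows that
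$$D(\mu-j+j')=\begin{cases}\{v_3\},& j'\in K,\\ \emptyset,& j'\notin K.\end{cases}$$
Taking $j'=j$, Theorem 1(a) shows that the selection is admissible exactly when $j\in K$. In that case, the eigenvector for $\mu$ can be scaled to equal $1$ at $v_3$, so $\mu$ is masked. For $j'\ne j$, the value $\mu-j+j'$ is not a quotient eigenvalue, so it is masked exactly when $j'\notin K$. The new outcome is $K\setminus\{j\}$. ∎

**Lemma 7** (switch): *If $j,j+5\in J$, there is a gadget of scale $O(R)$ whose outcomes are exactly $\{j+1\}$ and $\{j,j+5\}$.*

*Proof:* Take two copies, called layers, of the star with leaves $a_1,a_2,b_1,b_2$. Join corresponding nodes of the two layers. In the first layer only, add the edges $a_1a_2$ and $b_1b_2$. Call this ten-node graph $F$. Its two cells are the four $a$-nodes and the four $b$-nodes.

First consider the vectors that agree on $a_1,a_2$ and on $b_1,b_2$ within each layer. The two added edges have no effect on them, as in the edge principle of [10]. Listed by their values at the center, the $a$-leaves, and the $b$-leaves, the star has the eigenvectors
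$$(1,1,1),\qquad(0,1,-1),\qquad(-4,1,1).$$
Taken with equal signs in the two layers, they give the eigenvalues $0,1,5$ of $F$. With opposite signs, they give $2,3,7$.

Next consider the vectors that change sign when $a_1$ and $a_2$ are exchanged in both layers. On them, $L(F)$ acts as
$$\begin{bmatrix}4&-1\\-1&2\end{bmatrix}.$$
This gives the eigenvalues $3\pm\sqrt2$, each with an eigenvector whose support is the whole $a$-cell. The same holds for the $b$-cell. We have now listed an eigenbasis.

From this list, every selection is admissible. The integers it masks are $\{2,5,7\}$ if its two nodes lie in the same layer, and $\{3,5\}$ otherwise.

Shift $F$ a total of $R$ times, and assign the offset $R+2-j$. By (6), the masked integers are those in $[1,R]\cup[R+11,2R+10]$, together with $R+\{2,5,7\}$ or $R+\{3,5\}$. The outcomes are therefore $K_0\cup\{j+1\}$ and $K_0\cup\{j,j+5\}$, where
$$K_0=J\cap\big(j+\{-1,2,4,6,7,8\}\big).$$
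Apply Lemma 6 to each element of $K_0$. ∎

*Proof of Theorem 5:* The Kalman test places the problem in NP.

We first construct *links*. By (7), the graph $A_{2(R+j)}$ with offset $R$ has the single outcome $\{j\}$. Merge the switch at $j$ with such a gadget for $j+5$, and test $j+5$. The resulting outcomes are $\{j\}$ and $\{j+1\}$.

For $j<j'\le R-4$, merge these gadgets for $j,j+1,\dots,j'-1$, and test every index strictly between $j$ and $j'$. The merged gadgets supply at most $j'-j$ indices, and $j'-j-1$ indices are tested. So the resulting *link* has the outcomes $\{j\}$ and $\{j'\}$, and no other outcome except possibly $\emptyset$.

Satisfiability is NP-complete when each variable occurs at most three times [20]. Remove the variables that occur with only one sign, together with their clauses, and negate variables where necessary. Each variable then has at most two positive occurrences and at most one negative occurrence.

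Let the formula have $m$ clauses and $v$ variables, where we may assume $m,v\ge1$. Put $R=m+6v+4$, and give the clauses the indices $1,\dots,m$. For the $i$th variable, take a switch at $j_i=m+6i-5$. Give its positive occurrences distinct indices from $\{j_i,j_i+5\}$, and give its negative occurrence the index $j_i+1$. For each occurrence, take a link between its index and the index of its clause.

Merge all switches and links. Then test every clause index and every occurrence index. Call the result $G$. By Lemmas 5 and 6, $G$ has an admissible selection exactly when the switches and links have outcomes that together cover all tested indices. We show that this is equivalent to satisfiability.

Given a satisfying assignment, let the $i$th switch take $\{j_i,j_i+5\}$ if the variable is true, and $\{j_i+1\}$ otherwise. Let the link of each true occurrence take its clause index, and let every other link take its occurrence index. All tested indices are then covered.

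Conversely, given a covering, read an assignment from the switches in the same way. Each clause index is covered by a link. That link does not cover its occurrence index, so the corresponding switch must cover it. This occurrence is therefore true, and the clause is satisfied.

Let $\kappa$ be the number of cells of $G$. Every admissible set meets every cell. Hence $c(G)\le\kappa$ exactly when an admissible selection exists, that is, when the formula is satisfiable.

The construction uses $O(R^2)$ tests and $O(R^2)$ initial gadgets of scale $O(R)$. Thus $\Phi(G)=O(R^3)$ and $|G|=O(R^6)$, and $G$ is built in polynomial time. It is connected, and it is obtained from single nodes by binary unions and joins and by substitutions into $H$ and $F$. Its modular width is therefore at most $10$. ∎

Since $c(G)\le n$, an approximation with $\varepsilon<1/n$ is exact. So, for $w\ge10$, the running time in Theorem 4 cannot be made polynomial in both $n$ and $1/\varepsilon$ unless P = NP.

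## V. Conclusion

An admissibly controlled module affects the controllability of the surrounding network only through the values it masks. This observation extends the known formulas for threshold graphs and cographs to $P_4$-sparse graphs. It also gives an exact polynomial-time algorithm for graphs of bounded excess, and an approximation scheme for graphs of bounded modular width. Exact selection is NP-hard for modular width at most ten. We leave open the exact complexity for widths four through nine, and whether the exponent of $n$ in the approximation scheme can be made independent of $w$ and $\varepsilon$.
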